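\documentclass{llncs}

\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\timp}{\mathbin{\tilde{\Rightarrow}}}
\newcommand{\tand}{\mathbin{\tilde{\wedge}}}
\newcommand{\tor}{\mathbin{\tilde{\vee}}}
\newcommand{\ttop}{\tilde{\top}}
\newcommand{\tbot}{\tilde{\bot}}
\newcommand{\tfa}{\tilde{\forall}\,}
\newcommand{\texi}{\tilde{\exists}\,}
\newcommand{\den}[1]{\llbracket #1 \rrbracket}
\newcommand{\lra}{\longrightarrow}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\snd}{\mathit{snd}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}
\title{Super-consistency and proof normalization through the pure
$\lambda$-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Dowek's theorem that the proofs of
intuitionistic natural deduction modulo a super-consistent theory
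strongly normalize. We read proofs as pure $\lambda$-terms and we use
an algebra of truth values whose operations are all defined from
implication and greatest lower bounds. The truth values need no
closure property with respect to reduction, and a single termination
argument, about a $\beta$-redex, serves for all the connectives and
quantifiers.
\end{abstract}

\section{Introduction}

In deduction modulo \cite{DHK}, formulae are identified up to a
congruence, and the termination of proof reduction depends on this
congruence. Dowek \cite{Dowek} has given a sufficient condition for
termination that does not mention proofs: {\em super-consistency},
{\em i.e.} the existence of a model with values in each full, ordered
and complete truth values algebra. Arithmetic and simple type theory,
among other theories, meet this condition.

Dowek's proof organizes the reducibility candidates of Tait
\cite{Tait67} and Girard \cite{Girard} into such an algebra, and then
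appeals to the pre-model theorem of Dowek and Werner
\cite{DowekWerner}, where most of the work is done. Taken as a whole,
this proof proceeds connective by connective. Each connective and
quantifier has its own operation on sets of proofs, which must be
shown to preserve the closure conditions defining candidates, and its
own deduction rules, each of which calls for an analysis of the
reducts of a proof. Simpler algebras have since been found by Dowek
and Hermant \cite{DowekHermant} and, using orthogonality in classical
sequent calculus, by Brunel, Hermant and Houtmann \cite{BHH}. But they
are obtained by forgetting proof-terms, and they yield cut
elimination, which Hermant \cite{HermantThese} has shown to be a
strictly weaker property than normalization.

In this paper, we simplify the proof and keep the conclusion. In
second-order logic, there is no need to go through the connectives one
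by one, because they can all be defined from implication and universal
quantification \cite{Prawitz,GLT}. These definitions cannot be written
in an arbitrary first-order theory. But they can be written {\em in
the algebra}, as a complete lattice lets us quantify over all its
elements. The operations obtained this way are monotone, and nothing
more is needed for super-consistency to supply a model. Thus, we can
translate the proofs to the pure $\lambda$-calculus while leaving the
formulae and the congruence untouched. All that remains of the
reducibility method is then one short proposition about abstraction
and application (Proposition~\ref{key}).

The ingredients are known. Describing a set of reducible terms by a
set of sequences of arguments is an idea of Parigot \cite{Parigot},
and taking such sets of stacks as truth values is the basis of
Krivine's realizability \cite{Krivine}. The termination argument of
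Proposition~\ref{key} is the one underlying Tait's saturated sets
\cite{Tait75}. Miquel \cite{Miquel} has developed realizability in
complete lattices equipped with an implication, using the second-order
definitions of the other connectives, and has noticed that the various
notions of candidate provide such lattices. Translations that remove
connectives are a common tool in normalization proofs, see for
instance \cite{Wojdyga}. Declaring all truth values positive comes
from \cite{Dowek}. Our contribution is to notice that
super-consistency leaves enough freedom in the choice of the algebra
to combine these ideas, and that the pre-model theorem is then no
longer needed.

Section~\ref{modulo} recalls the notions occurring in the statement of
the theorem, and corrects a slip in the definition of monotonicity
printed in \cite{Dowek}. Section~\ref{algebra} builds the algebra and
Section~\ref{normalization} proves the theorem. No earlier
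normalization result is used.

\section{Deduction modulo}\label{modulo}

\subsection{Proofs}

A theory $\calT, \equiv$ consists of a set of axioms and a congruence
on the terms and formulae of a first-order language, possibly
many-sorted. The congruence is usually given by a confluent rewrite
system, but we shall not use this fact.

The proofs are those of intuitionistic natural deduction, written as
proof-terms. A context $\Gamma$ attaches formulae to finitely many
distinct proof variables $\alpha, \beta, \dots$, and the axioms of
$\calT$ used in a proof are put in its context. The rules are the
following, where $x$ is not free in $\Gamma$ in the introduction of
$\forall$, and is free neither in $\Gamma$ nor in $B$ in the
elimination of $\exists$.
{\small\allowdisplaybreaks
\begin{gather*}
\frac{(\alpha : A) \in \Gamma}{\Gamma \vdash \alpha : A}
\qquad
\frac{\Gamma \vdash \pi_1 : A \quad A \equiv B}{\Gamma \vdash \pi_1 : B}
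\qquad
\frac{}{\Gamma \vdash I : \top}
\qquad
\frac{\Gamma \vdash \pi_1 : \bot}{\Gamma \vdash \delta_\bot(\pi_1) : A}
\\[1ex]
\frac{\Gamma, \alpha : A \vdash \pi_1 : B}
     {\Gamma \vdash \lambda\alpha\,\pi_1 : A \Rightarrow B}
\qquad
\frac{\Gamma \vdash \pi_1 : A \Rightarrow B \quad \Gamma \vdash \pi_2 : A}
     {\Gamma \vdash (\pi_1\;\pi_2) : B}
\\[1ex]
\frac{\Gamma \vdash \pi_1 : A \quad \Gamma \vdash \pi_2 : B}
     {\Gamma \vdash \langle \pi_1, \pi_2 \rangle : A \wedge B}
\qquad
\frac{\Gamma \vdash \pi_1 : A \wedge B}{\Gamma \vdash \fst(\pi_1) : A}
\qquad
\frac{\Gamma \vdash \pi_1 : A \wedge B}{\Gamma \vdash \snd(\pi_1) : B}
\\[1ex]
\frac{\Gamma \vdash \pi_1 : A}{\Gamma \vdash i(\pi_1) : A \vee B}
\qquad
\frac{\Gamma \vdash \pi_1 : B}{\Gamma \vdash j(\pi_1) : A \vee B}
\\[1ex]
\frac{\Gamma \vdash \pi_1 : A \vee B \quad
      \Gamma, \alpha : A \vdash \pi_2 : C \quad
      \Gamma, \beta : B \vdash \pi_3 : C}
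     {\Gamma \vdash \delta(\pi_1, \alpha\pi_2, \beta\pi_3) : C}
\\[1ex]
\frac{\Gamma \vdash \pi_1 : A}{\Gamma \vdash \lambda x\,\pi_1 : \forall x\,A}
\qquad
\frac{\Gamma \vdash \pi_1 : \forall x\,A}{\Gamma \vdash (\pi_1\;t) : (t/x)A}
\\[1ex]
\frac{\Gamma \vdash \pi_1 : (t/x)A}
     {\Gamma \vdash \langle t, \pi_1 \rangle : \exists x\,A}
\qquad
\frac{\Gamma \vdash \pi_1 : \exists x\,A \quad
      \Gamma, \alpha : A \vdash \pi_2 : B}
     {\Gamma \vdash \delta_\exists(\pi_1, x\alpha\pi_2) : B}
\end{gather*}}%
The second rule is called {\em conversion}. In
\cite{Dowek,DowekWerner}, the congruence appears instead in side
conditions. Such a rule is one of the rules above, preceded and
followed by conversions, and these do not change the proof-term.

\begin{definition}[Reduction]\label{reduction}
The relation $\rhd$ is the contextual closure of the rules
\begin{align*}
((\lambda\alpha\,\pi_1)\;\pi_2) &\rhd (\pi_2/\alpha)\pi_1 &
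((\lambda x\,\pi_1)\;t) &\rhd (t/x)\pi_1\\
\fst(\langle \pi_1, \pi_2 \rangle) &\rhd \pi_1 &
\delta(i(\pi_1), \alpha\pi_2, \beta\pi_3) &\rhd (\pi_1/\alpha)\pi_2\\
\snd(\langle \pi_1, \pi_2 \rangle) &\rhd \pi_2 &
\delta(j(\pi_1), \alpha\pi_2, \beta\pi_3) &\rhd (\pi_1/\beta)\pi_3\\
&& \delta_\exists(\langle t, \pi_1 \rangle, x\alpha\pi_2)
&\rhd (t/x, \pi_1/\alpha)\pi_2
\end{align*}
A proof {\em strongly normalizes} if no infinite reduction sequence
starts from it.
\end{definition}

This is the reduction of \cite{DowekWerner}, used in \cite{Dowek} and
restated in \cite{DowekMiquel}. It does not include commuting
conversions.

\subsection{Super-consistency}

A {\em truth values algebra} \cite{Dowek} is a set $\calB$ with a
subset $\calB^+$ of {\em positive} elements, two constants $\ttop$ and
$\tbot$, three binary operations $\timp$, $\tand$ and $\tor$, and two
operations $\tilde{\forall}$ and $\tilde{\exists}$ that map some
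subsets of $\calB$ to elements of $\calB$. It is {\em full} when the
last two are defined on all subsets. These data are subject to
seventeen conditions, expressing that $\calB^+$ is closed under
intuitionistic deduction. Each of them concludes either that an
element is positive or that a set is in the domain of
$\tilde{\forall}$. So they all hold when $\calB^+ = \calB$ and the
operations are total, which is the only case we shall meet.

The algebra is {\em ordered} when it comes with an order $\sqsubseteq$
for which $\calB^+$ is upward closed, $\ttop$ is maximal and all the
operations are monotone, except that $\timp$ is anti-monotone in its
first argument. For the quantifiers, this means that
\begin{itemize}
\item $\tfa E \sqsubseteq \tfa E'$ if each element of $E'$ is above an
element of $E$,
\item $\texi E \sqsubseteq \texi E'$ if each element of $E$ is below
an element of $E'$.
\end{itemize}
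It is {\em complete} when, moreover, $\sqsubseteq$ has all greatest
lower bounds.

\medskip
\noindent {\em Remark.}
In \cite{Dowek}, the second of these comparisons between sets is
stated for both quantifiers. For $\tilde{\forall}$, this is a slip:
comparing $\{1\}$ with $\{0,1\}$ would give $1 \sqsubseteq 0$ in the
two-element Boolean algebra, and the algebra of candidates would be
excluded in the same way, whereas both are used there as ordered
algebras. Another correction would be to require only pointwise
monotonicity on families of truth values. It admits at least the
algebras that we admit, so our proof covers it as well.

\medskip
Given a full algebra $\calB$, a {\em $\calB$-valued structure} has a
non empty domain $\calM$ (one for each sort) and interprets function
symbols by functions with values in the domain and predicate symbols
by functions with values in $\calB$. The denotation $\den{A}_\phi$ of
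a formula under an assignment $\phi$ is computed with the operations
of $\calB$. For instance,
$$\den{A \Rightarrow B}_\phi = \den{A}_\phi \timp \den{B}_\phi
\qquad
\den{\forall x\,A}_\phi =
\tfa \{\den{A}_{\phi + \langle x, d \rangle} \mid d \in \calM\}$$
As always, an induction on terms and formulae shows that
$\den{A}_\phi$ depends only on the values of $\phi$ on the free
variables of $A$, and that
$\den{(t/x)A}_\phi = \den{A}_{\phi + \langle x, \den{t}_\phi \rangle}$.

\begin{definition}[Model, super-consistent]
A structure is a {\em model} of $\calT, \equiv$ when, under every
assignment, the axioms have positive denotations and congruent terms
or formulae have equal denotations. A theory is {\em super-consistent}
when, for each full, ordered and complete algebra $\calB$, some
$\calB$-valued structure is a model of it.
\end{definition}

\section{The algebra of stacks}\label{algebra}

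\subsection{Definition}

We now consider the pure untyped $\lambda$-terms $M, N, \dots$ built
on the proof variables. We write $\lra$ for one step of
$\beta$-reduction. A {\em stack} is a finite sequence
$s = N_1, \dots, N_n$ of strongly normalizing $\lambda$-terms. We
write $\varepsilon$ for the empty stack, $N \cdot s$ for the sequence
$N, N_1, \dots, N_n$ and $M\,s$ for the term $M\,N_1 \dots N_n$.

\begin{definition}[Truth value, realizer]
Let $\calS$ be the set of all the sets of stacks containing
$\varepsilon$, ordered by $a \sqsubseteq b$ if $a \supseteq b$. A term
$M$ {\em realizes} an element $a$ of $\calS$, $M \Vdash a$, if $M\,s$
strongly normalizes for every $s$ in $a$.
\end{definition}

Realizers strongly normalize, since $\varepsilon \in a$. A variable
realizes every truth value, since a reduction of
$\alpha\,N_1 \dots N_n$ can only take place in one of the $N_i$. And
if $a \sqsubseteq b$, then every realizer of $a$ realizes $b$.

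\begin{definition}[The algebra of stacks]\label{operations}
All the elements of $\calS$ are positive. For $a, b \in \calS$ and
$E \subseteq \calS$, we let
$$a \timp b = \{\varepsilon\} \cup \{N \cdot s \mid N \Vdash a,\ s \in b\}
\qquad\qquad
\tfa E = \{\varepsilon\} \cup \bigcup E$$
The other operations are derived from these two:
\begin{align*}
\ttop &= \tfa \varnothing &
a \tand b &= \tfa \{(a \timp b \timp c) \timp c \mid c \in \calS\}\\
\tbot &= \tfa \calS &
a \tor b &= \tfa \{(a \timp c) \timp (b \timp c) \timp c \mid c \in \calS\}\\
&& \texi E &= \tfa \{(\tfa (E \timp c)) \timp c \mid c \in \calS\}
\end{align*}
where $\timp$ associates to the right and $E \timp c$ stands for
$\{e \timp c \mid e \in E\}$.
\end{definition}

\begin{proposition}\label{tva}
$\calS$ is a full, ordered and complete truth values algebra.
\end{proposition}

\begin{proof}
The operations are total and all the elements are positive, so $\calS$
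is a full truth values algebra and $\calS^+$ is upward closed. The set
$\tfa E$ is the greatest lower bound of $E$. Hence the order is
complete, $\tilde{\forall}$ is monotone, $\ttop$ is the greatest
element and $\tbot$ is the least. When $a$ increases it gains
realizers, so $a \timp b$ gains stacks and decreases. When $b$
increases it loses stacks, so $a \timp b$ loses stacks and increases.
Finally, $\tand$, $\tor$ and $\tilde{\exists}$ are monotone because,
in their definitions, $a$, $b$ and the elements of $E$ occur in the
first argument of exactly two arrows. \qed
\end{proof}

\subsection{Realizers}

The next proposition contains the one termination argument that we need.

\begin{proposition}\label{key}
Let $a, b \in \calS$ and let $E$ be a non empty subset of $\calS$.
\begin{enumerate}
\item $M \Vdash \tfa E$ if and only if $M \Vdash e$ for all $e$ in $E$.
\item If $M \Vdash a \timp b$ and $N \Vdash a$, then $M\,N \Vdash b$.
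\item If $(N/\alpha)M \Vdash b$ for all $N \Vdash a$, then
$\lambda\alpha\,M \Vdash a \timp b$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first item holds because $\tfa E = \bigcup E$, and the second
because $(M\,N)\,s = M\,(N \cdot s)$.

For the third, taking $N = \alpha$ shows that $M$ strongly normalizes.
So does $\lambda\alpha\,M$, which settles the case of the empty stack.
Now let $N \Vdash a$ and $s \in b$. As $M$, $N$ and the terms of $s$
strongly normalize, an infinite reduction of
$(\lambda\alpha\,M)\,N\,s$ would have to contract the head redex at
some point, and thus to begin with
$$(\lambda\alpha\,M)\,N\,s \lra^* (\lambda\alpha\,M')\,N'\,s'
\lra ((N'/\alpha)M')\,s'$$
where $M'$, $N'$ and $s'$ are reducts of $M$, $N$ and $s$. But the
last term is a reduct of $((N/\alpha)M)\,s$, which strongly normalizes
by hypothesis. \qed
\end{proof}

\section{Normalization}\label{normalization}

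\subsection{Proofs as pure $\lambda$-terms}

We erase the first-order terms and use the usual encodings of pairs
and injections.

\begin{definition}[Translation]
The $\lambda$-term $|\pi|$ is defined as follows, where $k$ and $l$
are fresh variables.
\begin{align*}
|\alpha| &= \alpha\\
|I| &= \lambda k\,k &
|\delta_\bot(\pi)| &= |\pi|\\
|\lambda\alpha\,\pi| &= \lambda\alpha\,|\pi| &
|(\pi_1\;\pi_2)| &= |\pi_1|\;|\pi_2|\\
|\langle \pi_1, \pi_2 \rangle| &= \lambda k\,(k\;|\pi_1|\;|\pi_2|) &
|\fst(\pi)| &= |\pi|\;(\lambda k\,\lambda l\,k)\\
|i(\pi)| &= \lambda k\,\lambda l\,(k\;|\pi|) &
|\snd(\pi)| &= |\pi|\;(\lambda k\,\lambda l\,l)\\
|j(\pi)| &= \lambda k\,\lambda l\,(l\;|\pi|) &
|\delta(\pi_1, \alpha\pi_2, \beta\pi_3)| &=
|\pi_1|\;(\lambda\alpha\,|\pi_2|)\;(\lambda\beta\,|\pi_3|)\\
|\lambda x\,\pi| &= |\pi| &
|(\pi\;t)| &= (\lambda k\,k)\;|\pi|\\
|\langle t, \pi \rangle| &= \lambda k\,(k\;|\pi|) &
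|\delta_\exists(\pi_1, x\alpha\pi_2)| &= |\pi_1|\;(\lambda\alpha\,|\pi_2|)
\end{align*}
\end{definition}

\begin{proposition}\label{simulation}
If $\pi \rhd \pi'$, then $|\pi|$ reduces to $|\pi'|$ in at least one
step.
\end{proposition}

\begin{proof}
By induction on $\pi$, we have $|(t/x)\pi| = |\pi|$ and
$|(\rho/\alpha)\pi| = (|\rho|/\alpha)|\pi|$. Each clause of the
translation keeps all the immediate subproofs, so it is enough to
consider a reduction at the root. The rule of implication is
translated to a $\beta$-step. Writing $M_i$ for $|\pi_i|$, the rules
for $\fst$, $i$, $\forall$ and $\exists$ become
\begin{gather*}
(\lambda k\,(k\,M_1\,M_2))\,(\lambda k\,\lambda l\,k)
\lra (\lambda k\,\lambda l\,k)\,M_1\,M_2 \lra^2 M_1\\
(\lambda k\,\lambda l\,(k\,M_1))\,(\lambda\alpha\,M_2)\,(\lambda\beta\,M_3)
\lra^2 (\lambda\alpha\,M_2)\,M_1 \lra (M_1/\alpha)M_2\\
(\lambda k\,k)\,M_1 \lra M_1\\
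(\lambda k\,(k\,M_1))\,(\lambda\alpha\,M_2)
\lra (\lambda\alpha\,M_2)\,M_1 \lra (M_1/\alpha)M_2
\end{gather*}
and those for $\snd$ and $j$ are symmetric. \qed
\end{proof}

\subsection{Soundness}

Consider an $\calS$-valued model of $\calT, \equiv$. A substitution
$\sigma$ of $\lambda$-terms for proof variables is {\em adapted} to a
context $\Gamma$ and an assignment $\phi$ if
$\sigma\alpha \Vdash \den{A}_\phi$ for each $\alpha : A$ in $\Gamma$.

\begin{proposition}[Soundness]\label{soundness}
If $\Gamma \vdash \pi : D$ and $\sigma$ is adapted to $\Gamma$ and
$\phi$, then $\sigma|\pi| \Vdash \den{D}_\phi$.
\end{proposition}

\begin{proof}
By induction on the derivation, for all $\phi$ and $\sigma$. We use
the notations of the rules of Section~\ref{modulo}, and we write (1),
(2) and (3) for the items of Proposition~\ref{key}. Let $a$, $b$ and
$c$ be the denotations of $A$, $B$ and $C$ under $\phi$. In the
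quantifier rules, let $a_d = \den{A}_{\phi + \langle x, d \rangle}$
and let $E$ be the non empty set $\{a_d \mid d \in \calM\}$.

For a premise whose context is $\Gamma$, let $M_i = \sigma|\pi_i|$. By
induction hypothesis, it realizes the denotation of the formula that
$\pi_i$ proves. For a premise that discharges a hypothesis, say
$\Gamma, \alpha : A \vdash \pi_i : B$, let
$F_i = \sigma(\lambda\alpha\,|\pi_i|)$. When $N \Vdash a$, the
substitution that maps $\alpha$ to $N$ and agrees with $\sigma$
elsewhere is adapted to $\Gamma, \alpha : A$ and $\phi$. Hence, the
induction hypothesis and (3) give
\begin{equation}
F_i \Vdash a \timp b \tag{$*$}
\end{equation}

\begin{itemize}
\item {\em Axiom and conversion.} The substitution is adapted, and
congruent formulae have the same denotation.

\item {\em Truth and falsehood.} The term $\lambda k\,k$ is normal, so
it realizes $\ttop = \{\varepsilon\}$. A realizer of
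$\tbot = \tfa \calS$ realizes $a$ by (1).

\item {\em Implication.} The introduction is $(*)$ and the elimination
is (2).

\item {\em Conjunction.} For the introduction, if $e \in \calS$ and
$K \Vdash a \timp b \timp e$, then $K\,M_1\,M_2 \Vdash e$ by (2).
Hence $\lambda k\,(k\,M_1\,M_2) \Vdash a \tand b$ by (3) and (1). For
$\fst$, we have $M_1 \Vdash (a \timp b \timp a) \timp a$ by (1) and
$\lambda k\,\lambda l\,k \Vdash a \timp b \timp a$ by (3), and we
apply (2). The case of $\snd$ is symmetric.

\item {\em Disjunction.} For $i$, if $e \in \calS$ and
$K \Vdash a \timp e$, then $K\,M_1 \Vdash e$ by (2). Hence
$\lambda k\,\lambda l\,(k\,M_1) \Vdash a \tor b$ by (3), used twice,
and (1). The case of $j$ is symmetric. For the elimination, we have
$M_1 \Vdash (a \timp c) \timp (b \timp c) \timp c$ by (1), and
$F_2 \Vdash a \timp c$ and $F_3 \Vdash b \timp c$ by $(*)$. Hence
$M_1\,F_2\,F_3 \Vdash c$ by (2).

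\item {\em Universal quantifier.} In the introduction, $x$ is not free
in $\Gamma$, so $\sigma$ is adapted to $\Gamma$ and
$\phi + \langle x, d \rangle$ for every $d$. By induction hypothesis,
$M_1$ realizes every $a_d$, and hence $\tfa E$ by (1). In the
elimination, the denotation of $(t/x)A$ is $a_d$ for
$d = \den{t}_\phi$. We have $M_1 \Vdash a_d$ by (1) and
$\lambda k\,k \Vdash a_d \timp a_d$ by (3), and we apply (2).

\item {\em Existential quantifier.} In the introduction,
$M_1 \Vdash a_d$ for $d = \den{t}_\phi$. If $e \in \calS$ and
$K \Vdash \tfa (E \timp e)$, then $K\,M_1 \Vdash e$ by (1) and (2).
Hence $\lambda k\,(k\,M_1) \Vdash \texi E$ by (3) and (1). In the
elimination, $x$ is free neither in $\Gamma$ nor in $B$, so $(*)$,
used with the assignment $\phi + \langle x, d \rangle$, gives
$F_2 \Vdash a_d \timp b$ for every $d$. By (1), we get
$F_2 \Vdash \tfa (E \timp b)$ and
$M_1 \Vdash (\tfa (E \timp b)) \timp b$. Hence $M_1\,F_2 \Vdash b$ by
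(2). \qed
\end{itemize}
\end{proof}

\begin{theorem}[Normalization]
Every proof of intuitionistic natural deduction modulo a
super-consistent theory strongly normalizes for the reduction $\rhd$.
\end{theorem}

\begin{proof}
By Proposition~\ref{tva}, the theory has an $\calS$-valued model. Let
$\Gamma \vdash \pi : A$ and let $\phi$ be any assignment. As variables
realize every truth value, the identity substitution is adapted to
$\Gamma$ and $\phi$. By Proposition~\ref{soundness}, the term $|\pi|$
realizes $\den{A}_\phi$, so it strongly normalizes. By
Proposition~\ref{simulation}, so does $\pi$. \qed
\end{proof}

\noindent {\em Remark.}
The definition of ordered algebras in \cite{DowekHermant} also asks
$\tbot$ to be minimal. This fails in the algebra of candidates of
\cite{Dowek}, where $\tbot = \ttop$, but it holds in $\calS$. So the
proof above applies unchanged to this variant of super-consistency.

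\section{Conclusion}

The proof of \cite{Dowek,DowekWerner} uses neutral proofs, three
closure conditions to be checked for each operation, an analysis of
reductions for each deduction rule, and a substitution of first-order
terms carried through the induction on proofs. We have replaced all of
this by Proposition~\ref{key} and the four computations of
Proposition~\ref{simulation}. In particular, no reduction sequence is
examined in the induction on proofs, whose cases are small typing
derivations.

The saving comes from using super-consistency to choose the
operations, and not only the truth values. A pre-model validates the
congruence for one fixed interpretation of the connectives, and we
have not reproved the pre-model theorem. A super-consistent theory has
a model for every monotone interpretation in a complete lattice, so we
may pick one where implication and greatest lower bounds do all the
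work. Only one algebra is used, and it does not depend on the
language: the existence of an $\calS$-valued model already implies
strong normalization.

\begin{thebibliography}{99.}

\bibitem{BHH}
A.~Brunel, O.~Hermant, and C.~Houtmann. Orthogonality and Boolean
algebras for deduction modulo. In {\em Typed Lambda Calculi and
Applications}, Lecture Notes in Computer Science 6690, Springer, 2011.

\bibitem{Dowek}
G.~Dowek. Truth values algebras and proof normalization. In {\em Types
for Proofs and Programs 2006}, Lecture Notes in Computer Science 4502,
Springer, 2007. Long version: arXiv:2305.07311.

\bibitem{DHK}
G.~Dowek, T.~Hardin, and C.~Kirchner. Theorem proving modulo. {\em
Journal of Automated Reasoning}, 31:33--72, 2003.

\bibitem{DowekHermant}
G.~Dowek and O.~Hermant. A simple proof that super-consistency implies
cut elimination. {\em Notre Dame Journal of Formal Logic}, 53(4),
2012. arXiv:2304.10975.

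\bibitem{DowekMiquel}
G.~Dowek and A.~Miquel. Relative normalization. arXiv:2310.20248.

\bibitem{DowekWerner}
G.~Dowek and B.~Werner. Proof normalization modulo. {\em The Journal
of Symbolic Logic}, 68(4):1289--1316, 2003.

\bibitem{Girard}
J.-Y.~Girard. Une extension de l'interpr\'etation de G\"odel \`a
l'analyse, et son application \`a l'\'elimination des coupures dans
l'analyse et la th\'eorie des types. In {\em Second Scandinavian Logic
Symposium}, pages 63--92. North-Holland, 1971.

\bibitem{GLT}
J.-Y.~Girard, Y.~Lafont, and P.~Taylor. {\em Proofs and Types}.
Cambridge University Press, 1989.

\bibitem{HermantThese}
O.~Hermant. {\em M\'ethodes s\'emantiques en d\'eduction modulo}.
Doctoral thesis, Universit\'e de Paris 7, 2005.

\bibitem{Krivine}
J.-L.~Krivine. Realizability in classical logic. {\em Panoramas et
Synth\`eses}, 27:197--229, 2009.

\bibitem{Miquel}
A.~Miquel. Implicative algebras: a new foundation for realizability
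and forcing. {\em Mathematical Structures in Computer Science}, 30(5),
2020. arXiv:1802.00528.

\bibitem{Parigot}
M.~Parigot. Proofs of strong normalisation for second order classical
natural deduction. {\em The Journal of Symbolic Logic},
62(4):1461--1479, 1997.

\bibitem{Prawitz}
D.~Prawitz. {\em Natural Deduction: A Proof-Theoretical Study}.
Almqvist \& Wiksell, 1965.

\bibitem{Tait67}
W.~W.~Tait. Intensional interpretations of functionals of finite
type~I. {\em The Journal of Symbolic Logic}, 32:198--212, 1967.

\bibitem{Tait75}
W.~W.~Tait. A realizability interpretation of the theory of species.
In {\em Logic Colloquium}, Lecture Notes in Mathematics 453, pages
240--251. Springer, 1975.

\bibitem{Wojdyga}
A.~Wojdyga. Short proofs of strong normalization. arXiv:0804.2535,
2008.

\end{thebibliography}
\end{document}
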